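# THE K-MEANS OF A POPULATION WITHOUT A MEAN

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines what the sequential $k$-means process of MacQueen [7] does on a population that has no mean. We work on the line, with a positive continuous density whose two tails are asymptotic to $c/z^2$ in the sense of (2.1) below. The Cauchy distribution is the leading example. For $k=1$ the process is the running sample mean, and the law of large numbers fails. We ask whether it can be restored by taking more means.

It can, and the answer depends on the parity of $k$. All but one of the means run off to infinity, $a$ to the right and $b$ to the left, taking the extreme observations with them. The remaining group receives nearly the whole sample. Its mean is therefore a trimmed mean, with trimming levels chosen by the process itself, and the two sides cancel only when $a=b$. Writing $\mu$ for the principal value of $\int z\,dp(z)$, we prove the following.

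- If $k$ is even, every mean tends to infinity in absolute value, in probability.
- If $k=3$, the middle mean converges to $\mu$ in probability on an event of positive probability, but almost surely no mean has a finite limit.
- If $k$ is odd and at least 5, then with positive probability the middle mean converges to $\mu$ along the whole sample sequence.

We also find the positions and weights of the escaping means up to a factor $1+o(1)$. The theorems are stated in section 2.1 and proved in section 2.2. Section 3 gives two consequences, and section 4 lists what remains open.

The question comes from MacQueen's view of the $k$-means as an extension of the sample mean, for which a law of large numbers should be sought. His theorems assume a bounded population, as do those of Dasgupta, Mahajan, and So [3] for related sequential procedures. Both works rely on the decrease of the within-class variance, which is infinite here for every partition.

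More is known about the exact minimizers of the sample within-class variance. Pollard [10] proved consistency under a finite second moment. The closest work to ours is that of Blanchard, Jaffe, and Zhivotovskiy [1]. They assume only a finite first moment, show that outliers can destroy consistency by forming very small groups, and recover forms of consistency by constraining the group sizes. In the process studied here there is no first moment and no constraint, and the small groups are what produce convergence. Trimming is imposed deliberately in the trimmed $k$-means of Cuesta-Albertos, Gordaliza, and Matrán [2]. For sums with a fixed number of extreme terms removed, see Mori [8] and Kesten [6]. Lemma 3 below excludes an unstable equilibrium, in the spirit of Hill, Lane, and Sudderth [5] and Pemantle [9], but it needs its own proof because the equilibrium moves at random.

## 2. K-means; asymptotic behavior under Cauchy tails

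**2.1. Preliminaries.** Let $z_1,z_2,\dots$ be independent with law $p$. We assume that $p$ has a positive continuous density $f$ on the line, and that for some $c,\gamma>0$,

$$z^2f(z)=c+O(|z|^{-\gamma})\qquad(|z|\to\infty).\tag{2.1}$$

No symmetry is assumed beyond (2.1). The limit $\mu=\lim_{y\to\infty}\int_{-y}^y zf(z)\,dz$ then exists. For a Cauchy law, $\mu$ is the center and $\pi c$ is the scale.

Fix $k\ge2$. Each of $z_1,\dots,z_k$ starts a group, and each later observation joins the group whose current mean is nearest. At time $n$, that is, after $n$ observations, let the means be $x_1>\dots>x_k$. Let $w_j$ be the number of members of group $j$, and $S_j=w_jx_j$ their sum. We write $x_j(n)$, and so on, when the time must be shown. Put

$$B_0=\infty,\qquad B_j=(x_j+x_{j+1})/2,\qquad B_k=-\infty .$$

The *cell* of group $j$ is $(B_j,B_{j-1})$. A mean moves only within its cell, so the order of the means never changes.

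Define an increasing sequence by $s_0=0$ and

$$s_j-s_{j-1}=1/s_j,\qquad s_j>0 .$$

Thus $s_1=1$, $s_2=(1+\sqrt5)/2$, and $s_3=2.095\ldots$. Convergence in probability on an event $A$ means that $P(A,\ |\text{error}|>\epsilon)\to0$ for every $\epsilon>0$.

THEOREM 1. *Almost surely there are integers $a,b\ge0$ with $a+b=k-1$ such that the $a$ greatest means tend to $+\infty$, the $b$ least tend to $-\infty$, and the remaining group has $n-n^{o(1)}$ members. Each of the $k$ possible pairs $(a,b)$ has positive probability. On the event $j\le a$,*

$$w_j\sim\frac{\exp(2s_j\sqrt{\log n})}{2e\,s_j},\qquad x_j\sim4ec\,n\sqrt{\log n}\,\exp(-2s_j\sqrt{\log n}).\tag{2.2}$$

*The first relation holds a.s. The second holds a.s. for $j\ge2$, and in probability for $j=1$. The same formulas give the weight and absolute value of the $j$-th least mean for $j\le b$.*

Call the remaining group the *main group*, and let $M_n=x_{a+1}(n)$ be its mean.

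THEOREM 2. (i) *In probability, $M_n/\sqrt{\log n}\to2c(s_b-s_a)$.*

(ii) *On the event $a,b\ge1$,*

$$M_n-2c(s_b-s_a)\sqrt{\log n}\to\mu\tag{2.3}$$

*in probability. On the event $a,b\ge2$, the convergence is almost sure.*

(iii) *On the event $a=b=1$, a.s. $\limsup M_n=+\infty$ and $\liminf M_n=-\infty$.*

The three statements in the introduction follow at once. In particular, *one of the $k$ means has a finite limit with positive probability if and only if $k$ is odd and at least 5.*

**2.2. Proofs.** The process commutes with affine changes of variable, so we take $c=1$ and $\mu=0$, and we may take $\gamma\le1$. Throughout, $t=\log n$ and $\mathcal F_n=\sigma(z_1,\dots,z_n)$. Each statement about the right side has a mirror image on the left. The letters $C$ and $\kappa$ denote large and small positive constants. In almost sure asymptotic statements, $\kappa$ and the implied constants may be random.

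By (2.1), $f(z)\asymp(1+z^2)^{-1}$, and for $y,y'\ge1$,

$$p(y,\infty)=\frac{1+O(y^{-\gamma})}{y},\qquad\int_{\pm y}^{y'}zf(z)\,dz=\log\frac{y'}{y}+O(y^{-\gamma}+y'^{-\gamma}).\tag{2.4}$$

We use the martingale strong law ([4], theorem 2.18). If $\xi_n$ are martingale differences and $c_n>0$ is predictable and nondecreasing, then $\sum_{m\le n}\xi_m=o(c_n)$ a.s. on the event where $c_n\to\infty$ and $\sum E(\xi_n^2\mid\mathcal F_{n-1})/c_n^2<\infty$.

Say that group $j$ is *hit* at time $n$ if $z_{n+1}$ falls in its cell. We shall often sum a quantity over the hits of a group, centering each term given $\mathcal F_n$ and the fact of the hit. This produces a martingale. If the conditional second moment of a term is at most $g(w_j)$, the total variance is at most $\sum_wg(w)$, since each weight is used only once.

For deterministic thresholds $g$ and $h$, put

$$Z_n(g,h)=\frac1n\sum_{3\le m<n}z_{m+1}1\{g(m)<z_{m+1}\le h(m)\}.$$

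The $m$-th term has variance $O(h(m))$. Thus a.s. $Z_n-EZ_n$ is $o(1)$ when $h\le n/t^2$, and $o(t)$ when $h\le n\sqrt t$. For $0<\theta<\theta'<1$ and $\kappa>0$ we obtain, a.s.,

$$\begin{gathered}Z_n(n^\theta,n^{\theta'})\sim(\theta'-\theta)t,\qquad Z_n(0,t^4)=O(\log t),\\ Z_n(0,n\sqrt t)\sim t,\qquad Z_n(ne^{-\kappa\sqrt t},n/t^2)\sim\kappa\sqrt t.\end{gathered}\tag{2.5}$$

Truncation at $m^2$ and Kronecker's lemma give $\sum_{m\le n}|z_m|=o(nt^3)$ a.s. Let $\Omega_N$ be the event that this sum is at most $nt^3/k$ for all $n\ge N$. On $\Omega_N$, for $n\ge N$, the heaviest group has a mean of modulus at most $t^3$. Consequently

$$|S_j|\le nt^3,\qquad\text{and}\qquad x_j\ge3t^3\ \text{ implies }\ B_j\ge x_j/3.\tag{2.6}$$

Say that $x_j$ *escapes* to the right if $x_j\ge n^{1-o(1)}$, and similarly to the left. Let $a$ and $b$ be the numbers of means escaping to the right and to the left. The bound on the heaviest group gives $a+b\le k-1$. Our first lemma shows that a mean which has gone moderately far does not come back.

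LEMMA 1. *Let $0<\theta<\theta'<1$ and $\delta>0$. There is an integer $W$ such that, for each $j$ and each $N\ge W$, there is an event $G_N$ with $P(G_N\mid\mathcal F_N)\ge1-\delta$ and the following property. Suppose that $G_N$ and $\Omega_N$ occur, that $w_j(N)\ge W$, and, if $j\ge2$, that $x_{j-1}\ge2n^{\theta'}$ for all $n\ge N$. Then:*

(a) *if $x_j\ge t^4$ at some time $n\ge N$, then $x_j>n^\theta$ at that time or a later one;*

(b) *if $x_j>n^\theta$ at some time $n\ge N$, then $x_j\ge n^\theta/t^4$ at all later times.*

PROOF. Call a time $n\ge N$ *free* if

$$1\le x_j/3\le B_j,\qquad x_j\le n^\theta,\qquad B_{j-1}\ge n^{\theta'} .$$

Under the hypotheses, $n$ is free whenever $3t^3\le x_j\le n^\theta$.

At a free time put $\zeta=\min(z_{n+1}/x_j,K)$. For large $n$ the cell contains $(x_j,Kx_j)$ and has probability at most $C/x_j$. So the conditional mean of $\zeta$, given a hit, is at least $C^{-1}\log K$. Fix $K$ to make this exceed $1/(1-\theta')$.

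A hit raises $\log S_j$ by at least $\zeta/w_j-K^2/w_j^2$, and raises $\log w_j$ by at most $1/w_j$. The martingale of the centered $\zeta/w_j$, over hits at free times with $w_j\ge W$, has variance at most $K^2\sum_{w\ge W}w^{-2}$. For large $W$, therefore, with conditional probability at least $1-\delta/2$, the increments over every interval $[u,v)$ of free times satisfy

$$\Delta\log S_j\ge\frac{\Delta\log w_j}{1-\theta'}-\frac14,\qquad\text{and hence}\qquad\Delta\log x_j\ge\theta'\Delta\log S_j-\frac14 .$$

By (2.5), with probability at least $1-\delta/2$, the observations $z_{m+1}\in(m^\theta,m^{\theta'})$ with $u\le m<v$ have sum at least $v$ whenever $u\ge N$ and $v\ge2u$. This event is independent of $\mathcal F_N$. Let $G_N$ be the intersection of the two events.

During a free interval, group $j$ receives all of these observations and no negative ones. Since $S_j(u)\le u\log^3u$, we get

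$$x_j(v)\ge\tfrac34\,x_j(u)\max\{1,\ v/(u\log^3u)\}^{\theta'}.\tag{2.7}$$

For (a), suppose that $x_j(u)\ge\log^4u$ and that $x_j\le n^\theta$ from time $u$ on. The right side of (2.7) is at least $3\log^3v$ for all $v\ge u$, as one sees by treating $v\le u^2$ and $v>u^2$ separately. By induction all times after $u$ are free. Then (2.7) makes $x_j$ grow at least like $n^{\theta'}$, a contradiction.

For (b), let $v$ be the first later time at which the conclusion fails. Let $u-1$ be the last time before $v$ at which $x_j>n^\theta$. The cell at time $u-1$ lies in the positive half-line, so $x_j(u)\ge x_j(u-1)/2\ge u^\theta/3$. The times in $[u,v)$ are free, and (2.7) gives $x_j(v)\ge v^\theta/(4\log^3v)$. This contradicts the choice of $v$. ∎

If $x_j\ge t^4$ infinitely often, then $w_j\to\infty$. Letting $N\to\infty$, then $\delta\to0$, then $\theta\to1$ in lemma 1, we obtain the following dichotomy.

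$$\text{A.s., if }x_1,\dots,x_{j-1}\text{ escape to the right, then }x_j\text{ does too or }x_j<t^4\text{ eventually.}\tag{2.8}$$

LEMMA 2. *If $a_0,b_0\ge0$ and $a_0+b_0=k-1$, then $P(a=a_0,\ b=b_0)>0$.*

PROOF. For $j\le a_0$, apply lemma 1 with $\theta=\theta_j=1-j/(k+1)$, $\theta'=\theta_j+1/(2k+2)$, and $\delta=1/(2k)$. Do the same on the left. Let $W$ serve for all $k-1$ applications, and take $N$ large.

With positive probability, the first $k$ observations lie within distance 1 of the sites $iN$, $-b_0\le i\le a_0$, one near each. With positive probability, moreover, the first $N$ observations consist of $W$ within distance 1 of each nonzero site, with all the rest in $(-1,1)$. Given such a start, $\Omega_N$ has conditional probability tending to 1 as $N\to\infty$. All the events $G_N$ hold together with conditional probability at least $1/2$.

When these events occur, part (b) and induction on $j$ give $x_j\ge n^{\theta_j}/t^4$ for all $n\ge N$ and $j\le a_0$. By (2.8) these means escape. So do the $b_0$ least means. ∎

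The next lemma rules out a lasting division of the population between two or more groups.

LEMMA 3. *Almost surely $a+b=k-1$.*

PROOF. Fix values of $a$ and $b$ with $a+b\le k-2$, and let $A$ be the event that they occur. Suppose $P(A)>0$. Put $U=a+1$ and $V=k-b$, so that $U<V$. Call groups $U,\dots,V$ *inner* and the others *outer*.

On $A$, by (2.8), the inner means eventually lie in $[-t^4,t^4]$, while $B_{U-1}$ and $-B_V$ are at least $n^{1-o(1)}$. Thus the outer groups have weight $o(n)$. By (2.5), a.s. on $A$,

$$S_U\ge(1-o(1))nt,\qquad S_V\le-(1-o(1))nt,\qquad S_j=O(n\log t)\quad(U<j<V).$$

Call time $n$ *$\delta$-balanced* if $B_{U-1}$ and $-B_V$ are at least $n^{1-\delta}$, and each of

$$|w_U/n-\tfrac12|,\quad|w_V/n-\tfrac12|,\quad|x_U/t-2|,\quad|x_V/t+2|$$

is at most $\delta$. Below, $T=\log N$, and "with high probability" means on $A$, outside an event whose probability tends to zero as $N\to\infty$.

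*Step 1. For fixed $H$ and $\delta$, with high probability every time in $[N,HN]$ is $\delta$-balanced.*

With high probability, no $|z_{m+1}|$ exceeds $m\sqrt{\log m}$ for $N/T^3\le m\le NT^4$. The observations before this range contribute $o(N)$ to any sum. So (2.5) supplies matching upper bounds, and

$$S_U\sim nT,\qquad S_V\sim-nT\qquad\text{uniformly on }[N,NT^4].$$

It therefore suffices to show, for each small $\epsilon>0$, that $w_U$ and $w_V$ exceed $(\frac12-2\epsilon)n$ on $[N,HN]$. By symmetry we treat $w_U$.

Consider any $n\in[N,NT^4]$ with $w_U\le(\frac12-\epsilon)n$. If $w_V\ge n/2$, then $|x_V|\le(1-\epsilon)x_U$, so $B_U\ge(x_U+x_V)/2\ge\epsilon x_U/2$. Otherwise some group strictly between $U$ and $V$ has weight at least $\epsilon n/(2k)$. Its mean is $O(\log T)$, so $B_U\ge x_U/3$. In either case

$$B_U\ge\frac{\epsilon nT}{3w_U}\ge\frac{\epsilon T}3.\tag{2.9}$$

Only $o(n)$ of the first $n$ observations exceed $\epsilon T/3$. Hence, if $w_U\le(\frac12-2\epsilon)n$ at some time in $[N,HN]$, then $w_U\le(\frac12-\epsilon)n$ and (2.9) persist until time $NT^4$.

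After time $HN$, and so long as $w_U\le2HN$, group $U$ then accepts $z_{n+1}$ only if it exceeds $\epsilon nT/(6HN)$. The expected number of such observations in $[HN,NT^4]$ is $O(N\log T/T)=o(N)$. So with high probability $w_U\le2HN$ at time $NT^4$. But then $x_U\ge T^5/(3H)>t^4$, which is excluded on $A$. This proves step 1.

In particular, take $\delta\le1/100$. In a balanced interval $[n,2n]$, each of $U$ and $V$ receives more than $n/3$ observations.

*Step 2. We must have $V=U+1$.*

Suppose not. Put $y=x_{V-1}$ and $H=4^{21}$. With high probability, in each of the 42 successive doubling intervals of $[N,HN]$, both $U$ and $V$ receive an observation of modulus at most $T/10$. When $U$ does so, $y\le x_{U+1}\le T/5-x_U<0$. When $V$ does so, $y\ge-T/5-x_V>3T/2$. Thus $y$ passes from below 0 to above $3T/2$ at least 21 times.

During the last passage its weight is at least 20, so its steps are at most $T/4$. While $T/2\le y\le3T/2$, its cell contains $(-T/5,T/2)$ and lies in $(-3T,3T)$. An observation in that cell has conditional mean $O(\log T)<y$ and conditional variance $O(T)$.

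The last passage therefore requires a rise of $3T/4$ in the martingale of the centered $z_{n+1}/(w_{V-1}+1)$, taken over hits at balanced times with $T/2\le y\le 3T/2$. This martingale has variance $O(T)$, so the rise has probability $O(1/T)$. This contradicts $P(A)>0$.

From now on $V=U+1$, and we write $\beta=B_U=(x_U+x_V)/2$.

*Step 3. For all large $K$,*

$$\limsup_{N\to\infty}P(A,\ |\beta(N)|>K)\le C/K.\tag{2.10}$$

Take $K$ with $p(|z|>K/2)<1/10$, and suppose $\beta(N)>K$. With high probability $[N,2N]$ is balanced, and $\beta$ falls below $K/2$ during it, since $U$ must receive more than $N/3$ observations. Outside an event of probability $C/K$, no observation in this interval has modulus above $KN$.

Consider the increment of $2\beta$ multiplied by $1\{|z_{n+1}|\le KN\}$. At a balanced time, (2.4) shows that its conditional mean is

$$\frac{2t}{n}\Big[\big(1-2p(\beta,\infty)\big)-\big(1-2p(-\infty,\beta)\big)+O(\delta)+o(1)\Big].$$

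For a small fixed $\delta$, this is positive while $\beta\ge K/2$. The conditional second moment is at most $C(KN+T^2)/N^2$, which sums to at most $CK$ over the interval. By Doob's inequality, a fall of $K/2$ has probability at most $C/K$. The case $\beta(N)<-K$ is symmetric.

*Step 4. Changing one observation destroys the balance.*

Run a second process, denoted by primes, in which $z_{N+1}$ alone is replaced by an independent copy $z'_{N+1}$. The event $A$ can be approximated in probability by events depending on a fixed finite number of observations. Hence $P(A\,\triangle\,A')\to0$. Let

$$\mathcal E=\{|\beta(N)|\le K_0,\ \ K_0<z_{N+1}<K_0+1,\ \ -K_0-1<z'_{N+1}<-K_0\}.$$

The same approximation and (2.10) let us fix $K_0$ so that $\epsilon_0=\liminf P(A\cap\mathcal E)>0$.

Take large $K$ and $H$, and a small $\delta\le1/(2H)$. Let $\tau$ be the first time $n\ge N$ at which either process is not $\delta$-balanced, or their outer groups differ, or $n=HN$. Before $\tau$, the corresponding finite boundaries between inner and outer cells differ by at most $T$ and exceed $n^{3/4}$ in modulus. An observation falls between them with probability $O(Tn^{-3/2})$. With step 1, this gives $P(A\cap\mathcal E,\ \tau<HN)\to0$.

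On $\mathcal E$, for $N<n<\tau$, we claim the following. Group $U$ consists of $U'$ and $D\ge1$ extra points. Group $V'$ consists of $V$ and $D$ extra points. All the extra points have modulus at most $T/2$.

This is true at time $N+1$, with $D=1$. Whenever it is true,

$$x'_U-x_U=\frac1{w_U}\sum_{\rm extra}(x'_U-z)\ge\frac{DT}n,\qquad x'_V-x_V=\frac1{w'_V}\sum_{\rm extra}(z-x_V)\ge\frac{DT}n,$$

and so $\beta'\ge\beta+DT/n$. The next inner observation is then treated differently by the two processes exactly when it falls in $(\beta,\beta')$. In that case it joins $U$ and $V'$, has modulus at most $T/2$, and raises $D$ by one. The claim follows by induction.

When $|\beta|\le K$, the conditional probability that $D$ increases is at least $c_K\min(1,DT/n)$, for some $c_K>0$. The nondecreasing quantity

$$\Phi=\frac{\log D}{T}+\frac DN$$

then has conditional mean increment at least

$$c_K\min\Big(1,\frac{DT}n\Big)\Big(\frac1{2DT}+\frac1N\Big)\ge\frac{c_K}{2n}.$$

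Balance gives $D\le2\delta n\le N$ before $\tau$, so $\Phi\le3$ up to and including time $\tau$. Hence

$$E\Big[1_{\mathcal E}\sum_{N<n<\tau}\frac{1\{|\beta(n)|\le K\}}n\Big]\le\frac6{c_K}.$$

Now add the times with $|\beta(n)|>K$, using (2.10), and let $N\to\infty$. We find

$$\epsilon_0\log H\le6/c_K+(C/K)\log H .$$

This is false if first $K$ and then $H$ is chosen large enough. Thus $P(A)=0$. ∎

We turn to the escaping means. Put $\sigma_j=S_j/n$ and $\ell_j=\log w_j$, and let $p_j$ be the probability of the $j$-th cell. For $j\le a$ we have $w_j\to\infty$, and eventually $\sigma_j\le t^3$ and $x_j/3\le B_j\le x_j$. Also $|M_n|\le t^4$ eventually, by (2.8) and lemma 3.

The martingale $\sum(1\{\text{hit}\}-p_j)/w_j$ has total variance at most $\sum w^{-2}$. Therefore

$$\ell_j(n)-\sum_{m<n}\frac{p_j(m)}{w_j(m)}\quad\text{converges a.s.}\tag{2.11}$$

For $j\le a$ we have $p_j/w_j\le C/(n\sigma_j)$ eventually. Divide time into *blocks* $[n_r,n_{r+1}]$, where $n_r=\lceil e^{r^2}\rceil$. It follows from (2.11) that

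$$\sigma_j\ge\kappa\sqrt t\ \text{ eventually implies that }\ell_j\text{ has bounded increments on blocks.}\tag{2.12}$$

In that case $\ell_j=O(\sqrt t)$.

LEMMA 4. *Almost surely on $a\ge1$, there is $\kappa>0$ such that eventually*

$$x_1\le ne^{-\kappa\sqrt t},\qquad\sigma_j\ge\kappa\sqrt t\quad(1\le j\le a),\qquad x_{j-1}/x_j\ge e^{\kappa\sqrt t}\quad(2\le j\le a).$$

PROOF. We begin with $j=1$. Eventually $B_1\ge\sqrt n\ge\sqrt{w_1}$ and $\rho=B_1/x_1\in[\frac13,1]$. Given a hit at such a time, $Y=z_{n+1}/B_1$ has density $y^{-2}(1+O(w_1^{-\gamma/2}))$ on $(1,\infty)$. The hit raises $\log S_1$ by $\log(1+\rho Y/w_1)$. For $0<\epsilon\le1$,

$$\int_1^\infty\frac{\log(1+\epsilon y)}{y^2}\,dy=\epsilon\log\frac e\epsilon+O(\epsilon^2),\qquad\int_1^\infty\frac{\log^2(1+\epsilon y)}{y^2}\,dy=O(\epsilon).$$

Apply the martingale strong law, normalizing by $\log^{3/5}(w_1+1)$. It gives

$$\log S_1=\sum_{i_0\le i<w_1}\frac{\rho_i}i\log\frac{ei}{\rho_i}+o(\ell_1^{3/5}),\tag{2.13}$$

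where $\rho_i$ is the value of $\rho$ at the hit made at weight $i$, and $i_0$ is a large random integer.

The right side is of order $\ell_1^2$. The left side is asymptotic to $t$, since $x_1\le S_1\le nt^3$. So $\ell_1\asymp\sqrt t$, and $x_1=n\sigma_1/w_1\le ne^{-\kappa\sqrt t}$. The last relation in (2.5) now gives $\sigma_1\ge\kappa\sqrt t$.

For $2\le j\le a$, the increment of $S_j$ has conditional variance $O(x_1)=O(ne^{-\kappa\sqrt t})$. By (2.4) and the martingale strong law,

$$\sigma_j(n)=\frac1n\sum_{m<n}\log\frac{B_{j-1}(m)}{B_j(m)}+o(1),\tag{2.14}$$

where finitely many initial terms are omitted.

Assume inductively that $\sigma_{j-1}\ge\kappa\sqrt t$. By (2.12), the block increments of $\ell_{j-1}$ are bounded by some $L$. Put $d=\ell_j-\ell_{j-1}$ and

$$h=\log(x_{j-1}/x_j)=d+\log\sigma_{j-1}-\log\sigma_j .$$

Then $h\ge\max(0,\ d-3\log t)$.

When $B_j\ge1$, the mean of $p$ on cell $j$ is at most its mean on $(x_j,ex_{j-1})$, which is at most $C(1+h)x_j$. Hence

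$$x_j\exp\Big(-C\sum_{\rm hits}\frac{1+h}{w_j+1}\Big),$$

started at time $2n_r$ and stopped if $B_j<1$, is a nonnegative supermartingale. It grows by a factor $r^2$ with probability at most $r^{-2}$. So a.s., for all large $r$, the increments over $I_r=[2n_r,n_{r+1}]$ satisfy

$$\Delta\log x_j\le C\big(1+\max_{I_r}h\big)\Delta\ell_j+2\log r.\tag{2.15}$$

Consider a late block on which $\ell_j$ increases by at most $L+1$. On it $d$ varies by $O(1)$. We claim that $h=d^++O(\log r)$ throughout $I_r$. Only the upper bound needs proof. Let $n\in I_r$.

If $h\ge\log2$ throughout $[n/2,n]$, then $B_{j-1}/B_j\ge3/2$ there. So $\sigma_j(n)\ge1/6$ by (2.14), and $h(n)\le d+O(\log r)$.

Otherwise $h(m)<\log2$ for some $m\in[n/2,n]$. Since $S_j$ is increasing, $x_j(n)\ge e^{-L-1}x_j(m)$. Also $x_{j-1}(n)/x_{j-1}(m)\le S_{j-1}(n)/S_{j-1}(m)\le2t^3$. Thus $h(n)=O(\log r)$, and the claim is proved.

Over $I_r$, the quantity $\log x_{j-1}=t+\log\sigma_{j-1}-\ell_{j-1}$ increases by $2r+O(\log r)$. By the claim, so does $\log x_j$. Inequality (2.15) then forces $d(n_{r+1})\ge\kappa(r+1)$, for a $\kappa\in(0,1]$ independent of $r$.

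On every other late block, $d$ increases by at least 1. Hence $d(n_r)-\kappa r$ is bounded below. Within a block $d$ falls by at most $L$. So, after decreasing $\kappa$, we have $h\ge\kappa\sqrt t$ eventually. Finally $\log(B_{j-1}/B_j)\ge h-\log2$, and (2.14) gives the lower bound for $\sigma_j$. ∎

It remains to identify the constants. For $j\le a$, define the error $\varepsilon_j$ by

$$x_j=4e\,n\sqrt t\,\exp(-2s_j\sqrt t+\varepsilon_j).$$

The effect of the very large observations is measured by

$$R_n=Z_n(n/t^2,\infty),\qquad J=\log\big(1+R_n/(2\sqrt t)\big).$$

Split $R_n=R'+R''$ according as the observation is at most $n$ or exceeds $n$. By (2.4), $ER'=O(\log t)$. By subadditivity of the square root, $E\sqrt{R''}=O(1)$. Since $\log(1+x+y)\le x+\sqrt y$ for $x,y\ge0$,

$$EJ=O(t^{-1/4}).\tag{2.16}$$

Also $J=O(\log t)$ a.s., because $R_n\le t^3$ eventually.

We now regard sequences as functions of a real variable $t$, with $n=\lfloor e^t\rfloor$. For a large fixed $t_0$, put

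$$\bar\phi(t)=\int_{t_0}^te^{u-t}\phi(u)\,du .$$

For $\phi=O(\sqrt t)$, this differs by $o(1)$ from the average of $\phi$ over the times before $n$. The average of $\sqrt t$ is $\sqrt t+o(1)$. By (2.16), $E\bar J=O(t^{-1/4})$, and so $\int^\infty\bar J(u)\,du/u<\infty$ a.s.

LEMMA 5. *Almost surely on $j\le a$,*

$$\ell_j=2s_j\sqrt t-\log(2es_j)+o(1).$$

*Moreover $\varepsilon_1=J+o(1)$, and $\varepsilon_j\to0$ if $j\ge2$.*

PROOF. By lemma 4 and $|M_n|\le t^4$,

$$B_j=\tfrac12x_j\big(1+O(e^{-\kappa\sqrt t})\big)\qquad(j\le a).\tag{2.17}$$

Since $\ell_1=O(\sqrt t)$, this gives $\rho_i=\frac12+O(i^{-\kappa})$ in (2.13). Therefore

$$\log S_1=\tfrac14\log^2(2ew_1)+o(t^{3/10}).$$

But $\log S_1=t+O(\log t)$, so $\log(2ew_1)=2\sqrt t+o(1)$. It follows that $B_1=n\exp(-(2+o(1))\sqrt t)$. By (2.5), $\sigma_1=(2+o(1))\sqrt t+R_n$. Hence $\varepsilon_1=\log(\sigma_1/(2\sqrt t))+o(1)=J+o(1)$.

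Let $j\ge2$, assume the lemma for $j-1$, and keep the notation $h=\log(x_{j-1}/x_j)$. We have $h\le\ell_j+3\log t=O(\sqrt t)$. By (2.14), (2.17), and lemma 4,

$$\sigma_j=\bar h+o(1)\asymp\sqrt t .$$

Also $p_j/w_j=2(n\sigma_j)^{-1}(1+O(e^{-\kappa\sqrt t}))$, and the errors are summable in $n$. So (2.11) gives $\ell_j=\Lambda+o(1)$, where $\Lambda$ is absolutely continuous and $d\Lambda/dt=2/\sigma_j$. Put

$$\lambda=\Lambda-2s_j\sqrt t+\log(2es_j),\qquad\nu=\log\frac{s_j\sigma_j}{2\sqrt t}.$$

Then $\nu$ is bounded, and $\varepsilon_j=\nu-\lambda+o(1)$. Since $d\lambda/dt=O(t^{-1/2})$, we have $\bar\lambda=\lambda+o(1)$. The recursion for $s_j$ gives $h=2\sqrt t/s_j+\varepsilon_{j-1}-\varepsilon_j+o(1)$. Averaging, we get

$$\sigma_j-\frac{2\sqrt t}{s_j}=\lambda+\eta,\qquad\eta=\bar\varepsilon_{j-1}-\bar\nu+o(1).\tag{2.18}$$

Consequently

$$\frac{d\lambda}{dt}=\frac2{\sigma_j}-\frac{s_j}{\sqrt t}=-\frac\alpha t(\lambda+\eta),\qquad\alpha=\frac{s_j\sqrt t}{\sigma_j}\asymp1 .$$

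With $Q(u,t)=\exp(-\int_u^t\alpha(v)\,dv/v)$, the solution is

$$\lambda(t)=\lambda(t_0)Q(t_0,t)-\int_{t_0}^t\eta(u)\frac{\alpha(u)}uQ(u,t)\,du.\tag{2.19}$$

The kernel multiplying $\eta$ has total mass at most 1, and $Q(u,t)\to0$ for each fixed $u$.

Since $\eta=O(\log t)$, (2.19) first gives $\lambda=O(\log t)$. Then (2.18) gives $\nu\to0$. Thus $\eta=o(1)$ if $j\ge3$, and $\eta=\bar J+o(1)$ if $j=2$. In (2.19) the $o(1)$ term contributes $o(1)$. So does $\bar J$, by dominated convergence, because $\int^\infty\bar J(u)\,du/u<\infty$. Hence $\lambda\to0$ and $\varepsilon_j\to0$. ∎

Theorem 1 follows from lemmas 2, 3, and 5, together with (2.16).

To prove theorem 2, mark the quantities for the left side with an asterisk. The main group has $n-n^{o(1)}$ members and sum $O(nt^3)$, so $M_n=S_{a+1}/n+o(1)$.

Suppose $a,b\ge1$. By (2.4) and (2.17), the increment of $S_{a+1}$ has conditional mean

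$$\log\frac{B_a}{|B_{a+1}|}+o(1)=2(s_b-s_a)\sqrt t+\varepsilon_a-\varepsilon_b^*+o(1).$$

Its conditional variance is $O(ne^{-\kappa\sqrt t})$. The martingale strong law yields, a.s.,

$$M_n=2(s_b-s_a)\sqrt t+\bar\varepsilon_a-\bar\varepsilon^{\,*}_b+o(1).\tag{2.20}$$

Lemma 5 and $E\bar J\to0$ now prove (ii), and also (i) in this case.

If $b=0$, the main group receives every observation below $B_a$. Apply the same argument to those exceeding $-n/t^2$. Since $\varepsilon_a=O(\log t)$, we get

$$M_n=-2s_a\sqrt t+O(\log t)-R_n^* .$$

By (2.16), $R_n^*/\sqrt t\to0$ in probability. The case $a=0$ is symmetric, and (i) is proved.

If $a=b=1$, then (2.20) reads $M_n=\bar J-\bar J^*+o(1)$. Almost surely $z_n>nt$ infinitely often, since $\sum1/(n\log n)=\infty$. For such an $n$ we have $R_m\ge t/2$ on $[n,2n]$. So at time $2n$,

$$\bar J\ge\tfrac14\log t-O(1).$$

A positive observation contributes nothing to $J^*$. By independence and (2.16), therefore,

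$$P\big(z_n>nt,\ \bar J^*>1\text{ at time }2n\big)\le\frac{C}{nt^{5/4}},$$

which is summable. Thus $M_{2n}\to+\infty$ along these $n$. By symmetry $\liminf M_n=-\infty$. This completes the proof of theorem 2. ∎

**2.3. Remarks.** The recursion for $s_j$ has a simple interpretation, with $c=1$. Group $j$ gains members at rate about $2/x_j$, so $d\log w_j/dt\approx2/\sigma_j$. Its sum grows at rate $\log(x_{j-1}/x_j)$, so $\sigma_j\approx2(s_j-s_{j-1})\sqrt t$. These are compatible with $\log w_j\approx2s_j\sqrt t$ exactly when $s_j(s_j-s_{j-1})=1$.

The difference between three means and five lies in the term $J$. An outermost mean is thrown far out by a single observation infinitely often. If it borders the main group, the trimming level is thrown with it. A second mean placed between the two feels these accidents only through the integral in (2.19), where their effect tends to zero.

For $k=2$, the limit of $M_n/\sqrt{\log n}$ is $\pm2c$. For $k=4$ it is one of $\pm(\sqrt5-1)c$ and $\pm2s_3c$. Each value occurs with positive probability, even for a symmetric population.

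## 3. Applications

**3.1. Recovering the center and the tail constant.** Let $k\ge5$ be odd. By theorem 1, the event $a=b$ can eventually be recognized from the output, since it is the event that the middle group is eventually the heaviest. On this event, a.s.,

$$M_n\to\mu,\qquad\frac{s_2\,w_2x_2}{2n\sqrt{\log n}}\to c .$$

Thus $k$ running sums and $k$ counts recover both parameters, with no trimming level supplied. The limit $\mu$ need not be the median. For a finite mixture of Cauchy laws it is the weighted average of their centers. We make no claim of statistical efficiency.

**3.2. The sizes of the groups.** MacQueen [7] reported that in practice the process tends to form groups of comparable size. Under (2.1) the sizes are very unequal. When $a\ge1$, the number of observations diverted to the right of the main group is a.s. asymptotic to

$$\frac{\exp(2s_a\sqrt{\log n})}{2e\,s_a}.$$

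This exceeds every power of $\log n$ and is smaller than every positive power of $n$. Given $a$, it does not depend on $f$, nor even on $c$.

## 4. Other populations

Our results are confined to the line and to condition (2.1). We have not computed the probabilities of the pairs $(a,b)$, or the rate of convergence in (2.3).

For a spherically symmetric Cauchy law in higher dimensions, escaping means would have directions as well as distances. The condition $a=b$ should then be replaced by a geometric condition on the cell of the main group. Which values of $k$ permit a law of large numbers in that setting is open.
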